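# Fractional points, multi-branch split disjunctions, and the strength of cutting planes

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a rational mixed-integer linear set with $n$ integer variables, and relax it by allowing these variables to be multiples of $1/k$. We prove that every rational inequality valid for this relaxation is a $t$-branch split cut for the original set, with $t=O(n^{11}4^{n/k})$. The exponent is optimal up to a constant factor: in the worst case $2^{\Omega(n/k)}/n^{O(1)}$ branches are needed, even if any finite number of rounds of cuts is allowed. As an application, we determine the strength of the $t$-branch split closure of continuous $n$-row corner relaxations whose fractional vertex has denominator $q$. For large $n$ and $n^{24}\le t\le 2^{n/2}$, the worst-case ratio of the mixed-integer optimum to the closure bound is $\Theta(q+n/\log t)$.

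**Mathematics Subject Classification** 90C11 · 52C07

## 1 Introduction

Cook, Kannan and Schrijver [6] showed that split cuts do not suffice to solve every mixed-integer program. Li and Richard [15] therefore introduced $t$-branch split cuts, which remove $t$ split sets at once. Dash, Dobbs, Günlük, Nowicki and Świrszcz [8] proved that with $n$ integer variables, $n^{O(n)}$ branches give every facet of the mixed-integer hull, and that $3\cdot2^{n-2}$ branches can be necessary. When repeated rounds are allowed, Dash and Günlük [9] showed that at least $n$ branches are needed.

These results concern the whole hull and leave open what fewer branches achieve. Such questions have mostly been studied on the corner relaxation of Andersen et al. [2]. Basu et al. [4] showed that its split closure can be arbitrarily weak. Averkov, Basu and Paat [3] showed that lattice-free polyhedra with at most $n+1$ facets approximate it within a factor $2^{O(n)}q$, where $q$ is the denominator of the fractional vertex.

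In this paper we determine the trade-off between branches and strength. We compare the cuts with the relaxation in which the integer variables range over $\frac1k\mathbb Z$. Let $t(n,k)$ be the least number of branches that always yields, in a single cut, each rational inequality valid for this relaxation. Let $t_\infty(n,k)$ be the least number that does so in finitely many rounds. For rational data and large $n$, we prove
$$
\frac{2^{n/(52k)}}{n^4}\le t_\infty(n,k)\le t(n,k)\le Cn^{11}4^{n/k},
\qquad t(n,k)\ge \frac{c\,(1.44)^{n/k}}{n},
$$
where $c,C>0$ are absolute constants. Thus polynomially many branches suffice exactly when $k=\Omega(n/\log n)$. At the endpoint $k=1$, the number studied in [8] is $2^{\Theta(n)}$. For corner relaxations, we deduce that the worst-case fraction of the integrality gap closed by the $t$-branch split closure is $\Theta(1/(q+n/\log t))$, for large $n$ and $n^{24}\le t\le2^{n/2}$.

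The upper bound uses a weight on finite sets with the following property: a set either allows rounding to its own lattice, or breaks into lower-dimensional parts of no greater total weight. This dichotomy is due to Luo [16], who used it to solve integer programs in single-exponential time. We prove a version with weight at most $2\cdot4^n$. Its definition is related to the variational method of Wang and Xue [19]. Rounding to the lattice generated by a set, with the same base 4, appears in work of Zakharov [20].

To obtain the exponent $n/k$, we apply the weight to sums of random points and optimize over the number of summands. This step resembles the choice of a spread link in [1]. The lower bounds combine superimposed codes [10] with the idea, from [8], of making the fibers over different lattice points require different split sets.

## 2 Preliminaries

### 2.1 Multi-branch split cuts and fractional points

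Let $P^{LP}=\{(x,y)\in\mathbb R^{n+l}:Ax+Gy\le b\}$ be a rational polyhedron. For a positive integer $k$, put
$$P_k=P^{LP}\cap(\tfrac1k\mathbb Z^n\times\mathbb R^l),\qquad P=P_1.$$
The set $\operatorname{conv}(P_k)$ is a rational polyhedron [17]. A subset of $\mathbb R^n$ is *$k$-free* if it contains no point of $\frac1k\mathbb Z^n$.

A *split set* is a set $\{x:\gamma<\pi^Tx<\gamma+1\}$ with $\pi\in\mathbb Z^n$ and $\gamma\in\mathbb Z$. Split sets always refer to $\mathbb Z^n$, whatever the value of $k$. An inequality is a *$t$-branch split cut* for a convex set $Q\subseteq\mathbb R^{n+l}$ if it is valid for
$$\operatorname{conv}\Big(Q\setminus\bigcup_{i=1}^t(S_i\times\mathbb R^l)\Big)\tag{1}$$
for some split sets $S_1,\dots,S_t$. The *$t$-branch split closure* of $Q$ is the intersection of all sets (1). A *round* replaces $Q$ by its closure. Unless stated otherwise, $Q=P^{LP}$.

### 2.2 Flatness and nets

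We use two classical results.

**Flatness** [12]. There is $\kappa=O(n^2)$, $\kappa\ge1$, such that every nonempty compact convex set in $\mathbb R^d$, $1\le d\le n$, without integer points has width at most $\kappa$ along some primitive integer vector.

**Nets** [5]. In a finite probability space, consider a family of sets of VC-dimension at most $v$, each of measure at least $\sigma$. Then some $O((v/\sigma)\log(2/\sigma))$ points meet all these sets. Intersections of two half-spaces in $\mathbb R^{n+1}$ have VC-dimension $O(n)$.

### 2.3 Log canonical singularities

The following standard material [13, 14] is needed only in Sect. 3.1. Let $\mathfrak a_1,\dots,\mathfrak a_N$ be nonzero ideals on a smooth complex variety, and let $\varphi$ be a common log resolution. For each of the finitely many prime divisors $E$ of the resolution, let $A_E$ be one plus the order of the Jacobian of $\varphi$ along $E$. The formal product $\prod_i\mathfrak a_i^{c_i}$, with $c_i\ge0$, is *log canonical (lc) at $x$* if
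$$\sum_i c_i\operatorname{ord}_E(\mathfrak a_i)\le A_E\quad\text{whenever }x\in\varphi(E).\tag{2}$$
The sets $\varphi(E)$ for which equality holds are then *lc centers*. The same terms apply to effective $\mathbb Q$-divisors.

Being lc does not depend on the resolution, is unchanged by smooth pullback, and is preserved when the ideals are enlarged. In dimension $n$, it implies $\sum_ic_i\operatorname{ord}_x(\mathfrak a_i)\le n$. We also need two theorems.

**Semicontinuity** [18]. In an algebraic family of ideals with fixed rational exponents, being lc at a fixed point is a Zariski open condition.

**Nonvanishing** [11, Theorems 9.1 and 11.1]. Let $\Delta$ be an effective $\mathbb Q$-divisor on a smooth projective variety $X$. Suppose that $\Delta$ is lc at $x$ and that $x$ is an isolated point of an intersection of lc centers. If $L$ is an integral divisor and $L-\Delta$ is ample, then $H^0(X,K_X+L)\ne0$.

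## 3 Inequalities valid for fractional points as $t$-branch split cuts

In this section we cover $k$-free convex sets by split sets. The main step is to show that every finitely supported distribution on the rational points of such a set gives large mass to some split set. Throughout, $\theta=n/(n+1)$, and $\dim B$ denotes the affine dimension of $B$.

### 3.1 A weight on finite sets

**Definition 3.1** A finite nonempty set $B\subset\mathbb Q^n$ is *round* if, for every $c\in\operatorname{aff}(B)$, the set $(1-\theta)c+\theta\operatorname{conv}(B)$ contains an affine combination of points of $B$ with integer coefficients.

Single points are round.

**Proposition 3.2** *There is a function $\rho$ on the finite nonempty subsets of $\mathbb Q^n$ such that:*

(a) *$\rho$ is invariant under translation and nondecreasing under inclusion;*

(b) *$1\le\rho(B)\le\min\{|B|,\,2\cdot4^n\}$;*

(c) *if $B$ is not round, it can be partitioned into sets $B_1,\dots,B_r$ of dimension less than $\dim B$ with $\sum_l\rho(B_l)\le\rho(B)$.*

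*Proof* Choose a lattice $\Gamma\subset\mathbb Q^n$ containing $B$. Let $\mathbb T=\operatorname{Hom}(\Gamma,\mathbb C^*)$ be the associated torus, with identity $1$ and characters $\chi^b$ for $b\in\Gamma$. Let $V_B$ be the span of $\{\chi^b:b\in B\}$, and put $N=|B|$.

For a complete flag $F=(V_B=V_1\supsetneq\dots\supsetneq V_N\supsetneq V_{N+1}=0)$, let $\mathfrak a_i$ be the ideal generated by $V_i$. For $x\in\mathbb T$, let $Q_x(F)$ be the set of probability vectors $p\in\mathbb R^N$ for which $\prod_i\mathfrak a_i^{\theta p_i}$ is lc at $x$. By (2), this is a rational polytope. It contains $(1,0,\dots,0)$ because $\mathfrak a_1$ is the unit ideal. With $\operatorname{Ent}(p)=-\sum_ip_i\ln p_i$, define
$$\eta(F)=\max_{p\in Q_1(F)}\operatorname{Ent}(p),\qquad \rho(B)=\min_F e^{\eta(F)}.$$

Semicontinuity, applied to the vertices of $Q_1(F)$, shows that $Q_1(F')\supseteq Q_1(F)$ for all $F'$ in a Zariski neighborhood of $F$. Hence the sublevel sets of $\eta$ are closed. The flag variety is compact, so the minimum exists. Enlarging $\Gamma$ amounts to a smooth pullback, and translating $B$ multiplies $V_B$ by a unit. Neither operation changes $\rho$.

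(a) For nonempty $B'\subseteq B$, let
$$I(B')=\{i:V_i\cap V_{B'}\ne V_{i+1}\cap V_{B'}\}.$$
The spaces $V_i\cap V_{B'}$, $i\in I(B')$, form a complete flag $F|_{B'}$. A vector in $Q_1(F|_{B'})$, extended by zero outside $I(B')$, lies in $Q_1(F)$, since the ideals only get larger. This proves monotonicity.

We record a related inequality. Suppose that $B_1,\dots,B_r$ partition $B$ and that every $V_i$ is the direct sum of the spaces $V_i\cap V_{B_l}$. Then the sets $I(B_l)$ are disjoint. Mix the optimal vectors of the flags $F|_{B_l}$ with weights proportional to $e^{\eta(F|_{B_l})}$. The mixture lies in $Q_1(F)$, and computing its entropy gives
$$e^{\eta(F)}\ge\sum_l e^{\eta(F|_{B_l})}\ge\sum_l\rho(B_l).\tag{3}$$

(b) Clearly $0\le\eta\le\ln N$. Take $\Gamma$ of rank $n$ and a flag that refines the filtration by order of vanishing at $1$. Put $o_i=\operatorname{ord}_1(\mathfrak a_i)$. The number of indices with $o_i=m$ is at most the number of monomials of degree $m$ in $n$ variables. Thus $\sum_i2^{-o_i}\le2^n$. Every $p\in Q_1(F)$ satisfies $\sum_ip_io_i\le n/\theta=n+1$. By Jensen's inequality,
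$$\operatorname{Ent}(p)\le(\ln2)\sum_ip_io_i+\ln\sum_i2^{-o_i}\le(2n+1)\ln2 .$$

(c) We may assume that $|B|\ge2$, that $0\in B$, and that $B$ generates $\Gamma$. Take a flag $F$ attaining $\rho(B)$ and a vector $p$ attaining $\eta(F)$. Let $\mathcal E$ be the set of divisors $E$ with $1\in\varphi(E)$ whose inequality (2) is tight at $p$. Put $Z=\bigcap_{E\in\mathcal E}\varphi(E)$, with $Z=\mathbb T$ if $\mathcal E$ is empty. By concavity, $p$ maximizes entropy among all probability vectors satisfying the inequalities indexed by $\mathcal E$.

*Case 1: $Z$ is infinite.* Then $Z$ contains an irreducible curve $\mathcal C$. Translation by $x\in\mathbb T$ acts on $V_B$, multiplying $\chi^b$ by $\chi^b(x)$, and $Q_1(xF)=Q_x(F)$. For $x\in\mathcal C$, the inequalities indexed by $\mathcal E$ are valid for $Q_x(F)$. Hence $\eta(xF)\le\eta(F)$.

Some character is nonconstant on $\mathcal C$, so it has a zero on the smooth completion of $\mathcal C$. In a local parameter $\tau$ at this zero, write
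$$\chi^b(x(\tau))=\tau^{\omega(b)}\chi^b(u(\tau)).$$
Here $\omega:\Gamma\to\mathbb Z$ is a nonzero homomorphism and $u(\tau)$ has a limit $u(0)\in\mathbb T$. The flags $x(\tau)F$ therefore converge to
$$F'=u(0)\lim_{\tau\to0}\tau^\omega F,$$
and $\eta(F')\le\eta(F)$. The flag $F'$ is fixed by the one-parameter subgroup $\tau^\omega$. Its members thus split as direct sums over the level sets of $\omega$ in $B$. These level sets have dimension less than $\dim B$, and (3) applied to $F'$ gives the required inequality.

*Case 2: $Z$ is finite.* We show that $B$ is round. Replace $p$ by a rational point of $Q_1(F)$ at which the inequalities indexed by $\mathcal E$ remain tight. Choose general elements $g_i\in V_i$. Since $\theta p_i<1$, Bertini's theorem on the resolution shows that
$$\Delta_0=\theta\sum_ip_i\operatorname{div}(g_i)$$
is lc at $1$, and that each $\varphi(E)$, $E\in\mathcal E$, is an lc center of $\Delta_0$.

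Fix a rational $c\in\operatorname{aff}(B)$ and put $R=(1-\theta)c+\theta\operatorname{conv}(B)$. Let $X$ be a smooth projective toric compactification of $\mathbb T$ whose fan refines the inner normal fan of $R$; see [7]. Write $v$ for its primitive ray generators and $D_v$ for the boundary divisors. Then $K_X=-\sum_vD_v$, and
$$R=\{z\in\Gamma\otimes\mathbb R:\langle v,z\rangle\ge-h_v\text{ for all }v\},\qquad h_v=-\min_{z\in R}\langle v,z\rangle .$$
Choose an ample divisor $D=\sum_v\alpha_vD_v$ and a rational $\varepsilon>0$. Set
$$L=\sum_v\lceil h_v+\varepsilon\alpha_v\rceil D_v,$$
$$\Delta=\theta\sum_ip_i\operatorname{div}_X(g_i)+(1-\theta)\sum_v\langle v,c\rangle D_v+L-\varepsilon D.$$

The divisor $\Delta$ restricts to $\Delta_0$ on $\mathbb T$. It is effective because $\operatorname{ord}_{D_v}(g_i)\ge\min_{b\in B}\langle v,b\rangle$. Its first two terms are $\mathbb Q$-linearly trivial, so $L-\Delta$ is ample. By nonvanishing, $K_X+L$ has a nonzero section.

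The sections of $K_X+L$ are spanned by characters. Hence some $z\in\Gamma$ satisfies
$$\langle v,z\rangle\ge1-\lceil h_v+\varepsilon\alpha_v\rceil>-h_v-\varepsilon\alpha_v\quad\text{for all }v.$$
Letting $\varepsilon\to0$ and using discreteness of $\Gamma$, we obtain a point of $\Gamma\cap R$. The same conclusion for real $c$ follows by approximation. □

### 3.2 Sums of random points

The next lemma takes a $k$-th root of the bound $4^n$.

**Lemma 3.3** *Let $\mu$ be a probability distribution with finite support $X\subset\mathbb Q^n$. There are an integer $1\le j\le\min\{k,n\}$, a number $M\le24\cdot4^{n/k}$, and an exchangeable random tuple $\xi=(\xi_1,\dots,\xi_j)\in X^j$ with the following properties.*

(a) *$\Pr(\xi_1=x)\le M\mu(x)$ for all $x\in X$.*

(b) *Suppose that $Y\subseteq X$ and $\Pr(\xi\in Y^j)>\theta$. Put $\bar x=\mathbb E(\xi_1\mid\xi\in Y^j)$. Then some integer linear combination of points of $Y$ lies in*
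$$\frac{j}{n+1}\,\bar x+\Big(k-\frac{j}{n+1}\Big)\operatorname{conv}(Y).$$

*Proof* Let $k'=\min\{k,n\}$ and $M=(6\cdot4^n)^{1/k'}$. Let $\mu_j$ be the distribution of a sum of $j$ independent samples from $\mu$, and let $X_j$ be its support, with $X_0=\{0\}$. Choose $0\le j\le k'$ and a nonempty $B\subseteq X_j$ to maximize
$$\Phi(j,B)=\frac{M^j\,\mu_j(B)\,\theta^{\dim B}}{\rho(B)}.$$
We have $\Phi(0,X_0)=1$ and $\Phi(k',X_{k'})\ge3\the^{\,n}>1$, where $\the=\theta$. Hence $j\ge1$. Let $\xi$ consist of $j$ independent samples, conditioned on their sum lying in $B$.

(a) We have
$$\Pr(\xi_1=x)=\mu(x)\,\frac{\mu_{j-1}(B')}{\mu_j(B)},\qquad B'=(B-x)\cap X_{j-1}.$$
If $B'$ is nonempty, then $\rho(B')\le\rho(B)$ and $\dim B'\le\dim B$. The inequality $\Phi(j-1,B')\le\Phi(j,B)$ therefore bounds the ratio by $M$.

(b) Let $B_Y$ consist of the points of $B$ that are sums of $j$ points of $Y$. Then $\mu_j(B_Y)>\theta\mu_j(B)$. If $B_Y$ were not round, Proposition 3.2 would give a part $B'$ with $\dim B'\le\dim B-1$ and
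$$\frac{\mu_j(B')}{\rho(B')}\ge\frac{\mu_j(B_Y)}{\rho(B_Y)}>\theta\,\frac{\mu_j(B)}{\rho(B)}.$$
This contradicts the maximality of $\Phi(j,B)$, so $B_Y$ is round.

Now $j\bar x\in\operatorname{conv}(B_Y)\subseteq j\operatorname{conv}(Y)$. Roundness gives an integer combination of points of $Y$ in $(1-\theta)j\bar x+\theta j\operatorname{conv}(Y)$. Add to it $k-j$ copies of any point of $Y$. □

We now find thin directions one at a time. Part (b) remains available after a few points have been discarded, so the factor $M$ is paid only once.

**Lemma 3.4** *Let $\mu$ be a probability distribution with finite support $X\subset\mathbb Q^n$. If $\operatorname{conv}(X)$ is $k$-free, then some split set has measure $\Omega(n^{-9}4^{-n/k})$.*

*Proof* Take $j,M,\xi$ from Lemma 3.3 and set
$$\delta=\frac1{3n(n+1)},\qquad R=\frac{(n+1)\kappa}{\delta},\qquad \sigma=\frac{\delta}{nM((n+1)R+2)}.$$
Then $\sigma=\Omega(n^{-9}4^{-n/k})$. Suppose that every split set has measure at most $\sigma$.

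We construct sets $X=Y_0\supseteq\dots\supseteq Y_n$ and vectors $a_i\in\mathbb Z^n$, $b_i\in\mathbb R^n$ such that, for every $d$:

1. the vectors $a_1,\dots,a_d$ extend to a basis of $\mathbb Z^n$, and $a_i^Tx\in\mathbb Z$ for $i\le d$ and $x\in Y_d$;
2. for $i\le d$, we have $b_i-a_i\in\operatorname{span}(a_1,\dots,a_{i-1})$, and $Y_d$ has width at most $2R$ along $b_i$;
3. $\Pr(\xi\in Y_d^j)\ge1-2d\delta$.

Since $1-2n\delta>\theta$, the set $Y_n$ will be nonempty. It will consist of integer points, which is a contradiction.

Suppose that $Y=Y_d$ has been constructed and $d<n$. Let $\nu$ be the distribution of $\xi_1$ given $\xi\in Y^j$, and let $\bar x$ be its mean. Let $u$ be the point provided by Lemma 3.3(b). Consider the symmetric polytope
$$W=\{\mathbb E_\nu[g(x)(x-\bar x)]\ :\ g:Y\to[-\tfrac12,\tfrac12]\}.$$
The weights $1+g-\mathbb E_\nu g$ are nonnegative and have mean one, so $\bar x+W\subseteq\operatorname{conv}(Y)$. Consequently
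$$u+\tfrac j{n+1}W\subseteq k\operatorname{conv}(Y),$$
and this set has no integer points.

Let $U=\{x:a_i^Tx=0,\ i\le d\}$. The numbers $a_i^Tu$ are integers, so property 1 shows that $u+U$ contains an integer point. Apply flatness in $u+U$, and extend the resulting primitive functional from $U\cap\mathbb Z^n$ to $\mathbb Z^n$. We obtain $a\in\mathbb Z^n$ such that $a_1,\dots,a_d,a$ extend to a basis and $W\cap U$ has width at most $(n+1)\kappa/j$ along $a$.

By linear programming duality, some $b\in a+\operatorname{span}(a_1,\dots,a_d)$ satisfies $\max_Wb^Tx=\max_{W\cap U}a^Tx$. Hence
$$\mathbb E_\nu|b^T(x-\bar x)|=2\max_{x\in W}b^Tx\le\frac{(n+1)\kappa}{j}.$$
Set $b_{d+1}=b$, and discard the points of $Y$ with $|b^T(x-\bar x)|>R$. By Markov's inequality and a union bound over the $j$ entries, the probability in property 3 decreases by at most $\delta$.

Subtract suitable integer multiples of $a_d,\dots,a_1$ from $a$, in this order, to obtain
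$$a_{d+1}=b_{d+1}+\sum_{i\le d}c_ib_i,\qquad |c_i|\le\tfrac12.$$
The remaining set has width at most $(n+1)R$ along $a_{d+1}$. Its points with $a_{d+1}^Tx\notin\mathbb Z$ thus lie in at most $(n+1)R+2$ split sets. Discard these points to obtain $Y_{d+1}$. By Lemma 3.3(a), the probability decreases by at most $jM\sigma((n+1)R+2)\le\delta$. □

### 3.3 The covering theorem

**Theorem 3.5** *There is an absolute constant $C$ with the following property. Let $K\subseteq\mathbb R^n$ be a $k$-free convex set that is open, or compact, or defined by finitely many strict and non-strict rational inequalities. Then $K$ is contained in the union of at most $Cn^{11}4^{n/k}$ split sets.*

*Proof* First let $X\subset K\cap\mathbb Q^n$ be finite. Split sets have finitely many traces on $X$. By Lemma 3.4 and the minimax theorem, there is a distribution on finitely many split sets that covers each $x\in X$ with probability $\Omega(n^{-9}4^{-n/k})$. For fixed $x$, the condition $0<\pi^Tx-\gamma<1$ defines an intersection of two half-spaces in $(\pi,\gamma)$. The net theorem therefore covers $X$ with $T=O(n^{11}4^{n/k})$ split sets.

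Next enumerate $K\cap\mathbb Q^n$, and let $S_{i,1},\dots,S_{i,T}$ cover the first $i$ points. Fix a nonprincipal ultrafilter on the indices $i$, and interpret "almost all" with respect to it. Let $A_l$ consist of the rational points of $K$ that lie in $S_{i,l}$ for almost all $i$. The sets $A_1,\dots,A_T$ cover $K\cap\mathbb Q^n$.

For nonempty $A_l$, choose an affine basis inside $A_l$. For almost all $i$, the function $\pi^Tx-\gamma$ defining $S_{i,l}$ takes values in $(0,1)$ on this basis. These values have bounded denominators, so only finitely many lists of values can occur. The restriction of the function to $\operatorname{aff}(A_l)$ is therefore the same for almost all $i$, and any one of the corresponding split sets contains $A_l$. Thus $T$ split sets cover $K\cap\mathbb Q^n$.

Their complement is a finite union of rational polyhedra. If $K$ is open or defined by finitely many rational inequalities, a nonempty intersection of $K$ with this complement would contain a rational point. So $K$ is covered. Finally, a compact $K$ has an open, convex, $k$-free neighborhood. □

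**Theorem 3.6** *Every rational inequality valid for $P_k$ is a $t$-branch split cut for some $t\le Cn^{11}4^{n/k}$. In particular, for $t\ge Cn^{11}4^{n/k}$ the $t$-branch split closure is contained in $\operatorname{conv}(P_k)$.*

*Proof* Project the points of $P^{LP}$ that violate the inequality onto the $x$-space. The projection is $k$-free. By Fourier–Motzkin elimination, it is defined by finitely many strict and non-strict rational inequalities. Apply Theorem 3.5. □

## 4 Sets that require many split sets

We now show that the exponent $n/k$ cannot be improved. Our constructions begin with sparse integer vectors and lift them to widely scattered heights. The first lemma is a standard random construction for superimposed codes.

**Lemma 4.1** *Let $d,w,m,N$ be positive integers, and let $0<\beta<1$. If $2^d(N\beta^w)^m<1$, there are $u_1,\dots,u_N\in\mathbb Z_+^d$, each with coordinate sum $w$, such that every set of at most $\beta d$ coordinates contains the support of $u_i$ for fewer than $m$ indices $i$.*

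*Proof* Let the $u_i$ be independent sums of $w$ independent, uniformly random unit vectors. A fixed set of at most $\beta d$ coordinates contains at least $m$ of the supports with probability at most $(N\beta^w)^m$. Take a union bound. □

**Lemma 4.2** *Let $n$ be sufficiently large, and suppose that $d+m\le n$, $w\le d$, $N\le2^n$ and $H\ge2^{n^3}$. Let $u_1,\dots,u_N\in\mathbb Z_+^d$ have coordinate sum $w$. Choose $y_1,\dots,y_N$ independently and uniformly from $\{1,\dots,H\}^m$. With probability greater than $1/2$, the following holds: whenever $\|y_i'-y_i\|_\infty\le2$ for all $i$, each split set in $\mathbb R^{d+m}$ contains $(u_i,y_i')$ for at most $n$ indices $i$.*

*Proof* Fix a set $J$ of $d+m+1$ indices. Choose a basis among the vectors $(u_i,1)$, $i\in J$, and $m$ further indices $i_1,\dots,i_m\in J$. Cramer's rule gives integer linear dependencies $\alpha^1,\dots,\alpha^m$ among these vectors such that $\alpha^l$ is supported on the basis and $i_l$, with
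$$\alpha^l_{i_l}\ne0,\qquad \|\alpha^l\|_1\le A:=(n+1)^{n+1}.$$
Put $h_l=\sum_i\alpha_i^ly_i$ and $\tau=3An^2$.

Conditioning on all $y_i$ except $y_{i_l}$ fixes the vectors $h_{l'}$, $l'\ne l$. A unit vector orthogonal to them has a coordinate of absolute value at least $1/\sqrt m$. Thus $h_l$ lies within distance $\tau$ of their span with probability at most $(2\tau\sqrt m+1)/H$. For large $n$, with probability greater than $1/2$ this happens for no $J$ and no $l$. In that event, $h_1,\dots,h_m$ form a basis whose dual vectors have norm less than $1/\tau$.

Suppose that a split set with $\pi=(a,b)$ contains $(u_i,y_i')$ for all $i\in J$. Then $b\ne0$, since the numbers $a^Tu_i$ are integers. Applying the dependencies to the values of $\pi^Tx-\gamma$ gives
$$|b^Th_l|\le A+2A\sqrt m\,\|b\|\le3A\sqrt m\,\|b\|.$$
Expanding $b$ in the dual basis yields $\|b\|<3Am^{3/2}\|b\|/\tau\le\|b\|$, a contradiction. □

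### 4.1 A single cut

**Lemma 4.3** *There is an absolute constant $c_0>0$ with the following property. Let $q\ge2$ and $1\le N\le c_0(1.44)^{n/k}$ be integers, and put $f=e_n/q$. Then there are $r_1,\dots,r_N\in\mathbb Q^n$ such that:*

(a) *$\operatorname{conv}(r_1,\dots,r_N)$ is $k$-free;*

(b) *the set $\{f+\sum_i\lambda_ir_i:\lambda\ge0,\ \sum_i\lambda_i\le k\}$ has no integer points;*

(c) *every split set contains $r_i$ for at most $n$ indices, and contains $f+r_i$ for at most $n$ indices.*

*Proof* Take $c_0\le2^{-203}$, small enough that $N\ge1$ forces $n$ to be large. Put
$$m=\lceil n/200\rceil,\qquad d=n-m,\qquad w=\lfloor d/(ek)\rfloor.$$
Since $0.995/e>\ln1.44$, we have $e^w\ge e^{-2}(1.44)^{n/k}$, and so $N\le2^{-200}e^w$. Lemma 4.1 applies with $\beta=1/e$ and gives vectors $u_i$.

Take $y_i$ from Lemma 4.2. Choose $y_i'$ within distance one of $y_i$ so that all their coordinates are algebraically independent over $\mathbb Q$. Put $r_i=(u_i,y_i')$. Then (c) holds.

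Suppose that $\lambda\ge0$, $\sum_i\lambda_i\le k$ and $\sum_i\lambda_ir_i\in\mathbb Z^d\times\mathbb Q^m$. The nonnegative integer vector $\sum_i\lambda_iu_i$ has at most $kw\le d/e$ nonzero coordinates. Hence fewer than $m$ of the $\lambda_i$ are nonzero. By algebraic independence, the corresponding $y_i'$ are linearly independent, and their span contains no nonzero rational vector. Thus $\lambda=0$, which proves (a) and (b).

Both statements say that a compact set misses a lattice, so they persist under small perturbations. We may therefore replace the $y_i'$ by nearby rational vectors. Lemma 4.2 still gives (c). □

**Theorem 4.4** *There is an absolute constant $c>0$ such that $t(n,k)\ge c\,(1.44)^{n/k}/n$ for all $n$ and $k$.*

*Proof* Take $N=\lfloor c_0(1.44)^{n/k}\rfloor$; the case $N=0$ is trivial. Let $P^{LP}=\operatorname{conv}(r_1,\dots,r_N)$. The inequality $0\ge1$ is valid for $P_k=\emptyset$. It is a $t$-branch split cut only if $t$ split sets cover $P^{LP}$, which requires $t\ge N/n$. □

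### 4.2 Repeated rounds

To resist repeated rounds, the polytope should have integer vertices, which no split set can remove. We arrange this using the simplices of Zaks, Perles and Wills [21].

**Lemma 4.5** *Let $n$ be sufficiently large and $1\le t\le2^{n/(52k)}/n^4$. There is a polytope $B\subset\mathbb R^n$ with integer vertices whose relative interior is $k$-free and contains a finite set that cannot be covered by $t$ split sets.*

*Proof* Put
$$w=\Big\lfloor\frac n{26k}\Big\rfloor,\quad d=4kw,\quad m=16kw,\quad N=\lfloor2^{w/2}\rfloor,\quad g=\lceil5\log_2n\rceil.$$
The hypothesis gives $w\ge g$ and $N>tn$. Choose a prime $p$ with $k<p\le2k$, and put $H=p\,2^{n^3}$.

*The points.* By Lemma 4.1, there are $u_1,\dots,u_N\in\mathbb Z_+^d$ with coordinate sum $w$ such that any set of at most $d/2$ coordinates contains fewer than $9k$ of their supports.

Choose $y_i\in\{1,\dots,H\}^m$ at random. A fixed list of fewer than $9k$ of these vectors, together with $e_1$, is linearly dependent modulo $p$ with probability at most $2^{9k-m}$. Moreover, $N^{9k}2^{9k-m}<1/2$. We can therefore fix the $y_i$ so that no such dependence occurs and the conclusion of Lemma 4.2 holds.

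*The polytope.* Let $a_1=2$ and $a_{i+1}=a_1\cdots a_i+1$. Then
$$\lambda:=1-\sum_{i=1}^g\frac1{a_i}=\frac1{a_1\cdots a_g}\le2^{-2^{g-1}}.$$
Consider the simplex
$$\Sigma=\operatorname{conv}(0,a_1e_1,\dots,a_ge_g)-\mathbf1\subset\mathbb R^g.$$
Since $\lambda\le1/a_g$, its only interior integer point is $0$. The barycentric coordinate of $0$ at the vertex $-\mathbf1$ is $\lambda$. As $2^{g-1}\ge n^5/2$, for large $n$ we have
$$k\lambda\,m!\,H^{m+1}<1/p.\tag{4}$$

We use coordinates
$$(z_1,\dots,z_{4k},z_0,u,y)\in(\mathbb R^g)^{4k}\times\mathbb R^{p-1}\times\mathbb R^d\times\mathbb R^m.$$
There are at most $26kw\le n$ of these, and any remaining coordinates are set to zero. Divide the coordinates of $u$ into $4k$ blocks of size $w$. Define three polytopes, with all unspecified coordinates equal to zero.

- $K$ is the convex hull of the points with $(u,y)=(u_i,y_i)$.
- $G$ is the convex hull of the following points, for $l=1,\dots,4k$. Either $z_l$ is a vertex of $\Sigma$ other than $-\mathbf1$, or $z_l=-\mathbf1$ and $u=\pm e_h$ for some $h$ in block $l$.
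- $G_0$ is the convex hull of the $p$ points with $z_0\in\{e_1,\dots,e_{p-1},-\mathbf1\}$, where the last point has $y=e_1$.

Let $B=K+G+G_0$. Its vertices are integral.

*Many split sets are needed.* In the $(z_1,\dots,z_{4k},u)$-space, $0$ is interior to $G$. Indeed, it is interior to the projection that forgets $u$, and the fiber over $0$ contains all points $\pm\lambda e_h$. Also, $0$ is interior to the projection of $G_0$ onto the $z_0$-space.

It follows that the fiber of $B$ over $(0,\dots,0,u_i)$ meets the relative interior of $B$. This fiber contains the point with $y=y_i+e_1/p$. Thus the relative interior contains a point
$$x_i=(0,\dots,0,u_i,y_i'),\qquad \|y_i'-y_i\|_\infty\le2.$$
By Lemma 4.2, each split set contains $x_i$ for at most $n$ indices. As $N>tn$, no $t$ split sets cover these points.

*The relative interior is $k$-free.* Suppose that $(z_1,\dots,z_{4k},z_0,u,y)$ is an integer point in the relative interior of $kB$. Express it as a sum of points of $kK$, $kG$ and $kG_0$. This gives
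$$u=\sum_i\mu_iu_i+v,\qquad y=\sum_i\mu_iy_i+\zeta e_1,\qquad \mu\ge0,\quad\sum_i\mu_i=k.$$
Here $v$ comes from $kG$, and $\zeta$ is the weight on the last vertex of $G_0$.

The $p$ weights on the vertices of $G_0$ are positive, sum to $k<p$, and differ by integers. Hence $\zeta\in\frac1p\mathbb Z\setminus\mathbb Z$.

Let $\nu_l$ be the total weight on the $l$-th group of generators of $G$. Then $\sum_l\nu_l=k$ and $z_l\in\nu_l\Sigma$. If $z_l\ne0$, then $\nu_l\ge1$. Call such a block *active*; there are at most $k$ active blocks. If $z_l=0$, the part of $v$ in block $l$ has $\ell_1$-norm at most $\lambda\nu_l$.

Outside the active blocks, $v$ therefore has $\ell_1$-norm at most $k\lambda<1$, and $u$ has at most $kw$ nonzero coordinates. Let $T$ be the union of the active blocks and the support of $u$. Then $|T|\le2kw=d/2$, so the set $J=\{i:\operatorname{supp}(u_i)\subseteq T\}$ has fewer than $9k$ elements. Summing the coordinates of $u$ outside $T$ gives
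$$\sum_{i\notin J}\mu_i\le k\lambda.$$

The matrix with rows $e_1$ and $y_i$, $i\in J$, has a maximal minor not divisible by $p$. Expanding this minor along the row $e_1$ gives $b\in\mathbb Z^m$ with
$$b^Ty_i=0\quad(i\in J),\qquad p\nmid b_1,\qquad\|b\|_1\le m!\,H^m.$$
By (4), the integer $b^Ty$ differs from $\zeta b_1$ by less than $1/p$. This is impossible, since $\zeta b_1\in\frac1p\mathbb Z\setminus\mathbb Z$. □

The last step is the pyramid argument of [6].

**Theorem 4.6** *Let $n$ be sufficiently large and $1\le t\le2^{n/(52k)}/n^4$. There is a rational polytope $P^{LP}\subset\mathbb R^n\times\mathbb R$ such that $y\le0$ is valid for $P_k$, but is not valid after any finite number of rounds of $t$-branch split cuts.*

*Proof* Take $B$ and the points $x_i$ from Lemma 4.5. Fix a rational $\bar x$ in the relative interior of $B$, and put
$$P^{LP}=\operatorname{conv}\big((B\times\{0\})\cup\{(\bar x,1)\}\big).$$
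Points with $y>0$ project into the relative interior of $B$. Hence $y\le0$ is valid for $P_k$.

Suppose that a convex set $Q$ contains $B\times\{0\}$ and a point above $\bar x$ at positive height. Then it contains $(x_i,\varepsilon)$ for all $i$ and some $\varepsilon>0$. Every set (1) contains $B\times\{0\}$ and at least one of these finitely many points. The convex hull of $B\times\{0\}$ and $(x_i,\varepsilon)$ contains $\{\bar x\}\times[0,\varepsilon_i]$ for some $\varepsilon_i>0$. Thus the closure of $Q$ contains $B\times\{0\}$ and $(\bar x,\min_i\varepsilon_i)$. The theorem follows by induction. □

## 5 The strength of the closure on corner relaxations

Let $q\ge2$ be an integer. For $f\in\frac1q\mathbb Z^n\setminus\mathbb Z^n$ and $r_1,\dots,r_l\in\mathbb Q^n$, consider
$$P=\Big\{(x,y)\in\mathbb Z^n\times\mathbb R^l_+:x=f+\sum_iy_ir_i\Big\},$$
and assume that $P$ is nonempty. For a rational cost vector $c\ge0$, the linear relaxation has minimum cost zero. Let $z^*$ be the minimum of $c^Ty$ over $P$, and let $z_t$ be its infimum over the $t$-branch split closure. Define $\alpha(n,q,t)$ to be the least $\alpha$ such that $z^*\le\alpha z_t$ for all such instances.

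**Theorem 5.1** *For all sufficiently large $n$, all $q\ge2$, and $n^{24}\le t\le2^{n/2}$,*
$$\frac1{14}\Big(q+\frac n{\log_2t}\Big)\le\alpha(n,q,t)\le q+\frac{4n}{\log_2t}.$$

*Proof* Let $k$ be the least integer with $k\equiv1\pmod q$ and $k\ge4n/\log_2t$. If $(x,y)\in P_k$, then $(kx-(k-1)f,\,ky)\in P$. Thus $c^Ty\ge z^*/k$ is valid for $P_k$. Both $Cn^{11}$ and $4^{n/k}$ are at most $\sqrt t$, so Theorem 3.6 gives $z_t\ge z^*/k$. This proves the upper bound.

For the lower bound, put $N=2tn$. Suppose that $f,r_1,\dots,r_N$ and $\beta>0$ satisfy two conditions:

(i) no point $f+\sum_i\lambda_ir_i$ with $\lambda\ge0$ and $\sum_i\lambda_i\le\beta$ is integral;

(ii) every split set contains $f+r_i$ for at most $n$ indices.

We claim that $\alpha(n,q,t)\ge\beta/2$. Add the rays $\pm\varepsilon e_h$, $h=1,\dots,n$, to make $P$ nonempty, and give every ray cost one. For small rational $\varepsilon>0$, condition (i) implies $z^*\ge\beta$.

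After any $t$ split sets are removed, at least $N/2$ of the points $(f+r_i,e_i)$, $i\le N$, survive. A surviving point also survives when moved sufficiently far in any direction $(r_h,e_h)$. The set (1) therefore contains the average of $N/2$ surviving points, plus any nonnegative combination of these directions. In particular, it contains the point whose first $N$ continuous coordinates equal $2/N$ and whose other continuous coordinates vanish. This point does not depend on the split sets, so $z_t\le2$. The claim follows.

We apply the claim twice. First let $k=\lfloor n/(4\log_2t)\rfloor$. If $k\ge1$, then $N\le c_0t^2\le c_0(1.44)^{n/k}$. Lemma 4.3 gives (i) and (ii) with $\beta=k$.

Second, apply Lemma 4.3 in dimension $n-1$ with $k=1$. This is possible because $N\le c_0(1.44)^{n-1}$ for large $n$. Call the resulting points $p_i$, and set
$$f=-e_n/q,\qquad r_i=(p_i,1/q).$$
If $\lambda\ge0$ and $\sum_i\lambda_i\le q$, the last coordinate of $f+\sum_i\lambda_ir_i$ is an integer only when $\sum_i\lambda_i=1$. In that case the point lies in $\operatorname{conv}(p_1,\dots,p_N)\times\{0\}$ and is not integral. Thus (i) holds with $\beta=q$, and (ii) follows from Lemma 4.3(c).

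Writing $\alpha=\alpha(n,q,t)$, we obtain $q\le2\alpha$ and $n/\log_2t\le8\alpha+4$. Since $\alpha\ge q/2\ge1$, adding these inequalities proves the lower bound. □

## 6 Concluding remarks

A point $(x,y)$ belongs to $P_k$ exactly when $(kx,ky)$ is mixed-integer feasible for the right-hand side $kb$. Theorem 3.6 can therefore be read as a statement about value functions. If the program with right-hand side $kb$ has a finite optimum for a rational objective, one cut with $O(n^{11}4^{n/k})$ branches bounds the original program by $1/k$ times that optimum. Theorem 4.6 shows that, in the worst case, repeated rounds can improve the exponent by no more than a constant factor.

Our upper bounds count split sets. They do not provide an efficient method for finding those sets or for optimizing over the resulting disjunction. The constant in the exponent also remains open: up to polynomial factors, $t(n,k)$ lies between $(1.44)^{n/k}$ and $4^{n/k}$.
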